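Claude

*Autonomous unpublished manuscript*

*Probability Theory/Statistics*

# Chung–Smirnov property simultaneously in the censoring distribution: a lower bound for all estimators

**Abstract**

Let $(V_n,U_n)_{n\ge1}$ be independent uniform points of the unit square. Take $X_n=F^{-1}(V_n)$ as lifetimes and $C_n=G^{-1}(U_n)$ as censoring times, where $F$ has a density with bounded derivative. Before the end of follow-up, the smoothed Kaplan–Meier estimator obeys the Chung–Smirnov law outside a null set depending on $G$. We show that no estimator can remove this dependence. Given any estimator and any rate $o(n^{-1/2}(\log n)^{3/4})$, there is a $C^\infty$ distribution function $F$ such that, with probability one, this rate fails for some $G$, which depends on the sample. The smoothed estimator attains $n^{-1/2}(\log n)^{3/4}$ for all $G$ at once. Over positive censoring densities with a concave modulus of continuity $\omega$, the Chung–Smirnov rate is attainable simultaneously if and only if
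$$\sum_{1\le j\le \log_2 n}j^{-1/4}\,\omega(2^{-j})^{1/2}=O\big((\log\log n)^{1/2}\big).$$

**Résumé**

**Propriété de Chung–Smirnov simultanée en la loi de censure : une borne inférieure pour tous les estimateurs.** Pour des durées de loi régulière et avant la fin du suivi, nous déterminons la meilleure vitesse presque sûre valable pour toutes les lois de censure à la fois, sous le couplage par quantiles. Elle vaut $n^{-1/2}(\log n)^{3/4}$, et l'estimateur de Kaplan–Meier lissé l'atteint.

## Version française abrégée

On pose $X_i=F^{-1}(V_i)$ et $C_i=G^{-1}(U_i)$, et l'on demande que l'ensemble négligeable de la loi de Chung–Smirnov ne dépende pas de $G$. Le Théorème 2.2 montre qu'aucun estimateur n'y parvient pour toutes les lois $F$ régulières. Sa preuve construit deux lois $F$ distantes de l'ordre de $n^{-1/2}(\log n)^{3/4}$, et des lois $G$ dépendant de l'échantillon qui rendent les observations presque indiscernables. Le Théorème 2.1 fournit les majorations correspondantes. Le Corollaire 2.3 donne le module de continuité critique pour une densité de censure strictement positive.

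## 1. Introduction

Let $(V_i,U_i)_{i\ge1}$ be iid with the uniform law $P$ on $(0,1)^2$. For distribution functions (df) $F$ and $G$ on $[0,\infty)$, put
$$X_i=F^{-1}(V_i),\quad C_i=G^{-1}(U_i),\quad Z_i=X_i\wedge C_i,\quad \delta_i=\mathbb 1_{\{X_i\le C_i\}}. \tag{1}$$
This places all random censorship models on one probability space. An *estimator* $\tilde F_n$ is a measurable function of $(Z_i,\delta_i)_{i\le n}$. We write $1-H=(1-F)(1-G)$, $T_F=\sup\{x:F(x)<1\}$, $\|\varphi\|_T=\sup_{x\le T}|\varphi(x)|$ and $\mathrm{LL}n=\log\log n$.

The Kaplan–Meier estimator (KME) is denoted by $\widehat F_n$, and its smoothed version by
$$\dot F_n(x)=\int K(u)\widehat F_n(x-a_nu)\,du .$$
For smooth $F$, small bandwidths and $T<T_H$, Ould-Saïd and Yazourh-Benrabah [12] obtained the Chung–Smirnov property (CSP)
$$\limsup_{n\to\infty}\Big(\frac n{2\,\mathrm{LL}n}\Big)^{1/2}\|\dot F_n-F\|_T=C_{F,G}:=\sup_{t\le T}(1-F(t))\,d(t)^{1/2}\quad\text{a.s.}, \tag{2}$$
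where $d(t)=\int_0^t(1-F)^{-2}(1-G)^{-1}dF$ for continuous $G$. The unsmoothed law is due to Csörgő and Horváth [1]; see Gu and Lai [7] for a functional form. The uncensored smoothed law is due to Winter [17] and Degenhardt [2], and Mason and Swanepoel [10] gave laws that are uniform in the bandwidth.

Without censoring, the empirical df is the uniform one composed with $F$, so a single null set serves for every $F$. The theorem of [12] assumes no smoothness of $G$, and one may ask whether a single null set also serves for every $G$. Statistically, this would allow the censoring times to be any increasing function of an independent variable, such as the date of entry, even a function chosen after the lifetimes are known.

In this Note we show that this is impossible, whatever the estimator. We determine the best rate that is possible, and the smoothness of $G$ which restores the rate in (2).

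The events $\{X\le C\}$ are lower layers of the square, up to a reflection. Dudley [4] showed that lower layers are not a Donsker class. Their normalized discrepancy has order $(\log n)^{3/4}$, by Shor [14], Leighton and Shor [9] and Rhee and Talagrand [13]. Otto, Palmieri and Wagner [11] proved that a limiting constant exists in a linearized Gaussian model. We borrow the multiscale curve of [14] and the ellipsoid chaining of Talagrand [15].

These results concern one statistic and do not restrict other estimators (see Remark 2). Our main step is a coupling which makes the *entire* censored samples from two different smooth df nearly indistinguishable. To our knowledge, this lower bound and the critical modulus are new.

## 2. Result

Let $\mathcal F$ be the class of df with $F(0)=0$ whose density $f$ has a bounded derivative on $\mathbb R$. A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,1]$. Let $\mathcal G_\omega$ be the class of df with $G(0)=0$ and a continuous positive density $g$ on $[0,T_G)$, such that $|g(x)-g(y)|=O(\omega(|x-y|))$ on each compact subinterval. Put
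$$\Phi(n)=\sum_{1\le j\le\log_2n}j^{-1/4}\,\omega(2^{-j})^{1/2}.$$
The choice $\omega\equiv1$ gives all continuous positive densities, and then $\Phi(n)\asymp(\log n)^{3/4}$. For $\dot F_n$ we assume
$$K\text{ is a probability density on }[-1,1],\qquad \int uK(u)\,du=0,\qquad a_n^2=o\big((\mathrm{LL}n/n)^{1/2}\big). \tag{3}$$

**Theorem 2.1.** *Assume (3). On one event of probability one, the following hold for all $F\in\mathcal F$, all df $G$ on $[0,\infty)$, all $T<T_H$ and all moduli $\omega$.*

(i) *$\|\dot F_n-F\|_T=o(n^{-1/2}(\log n)^{3/4})$. With $O$ in place of $o$, this is uniform over the pairs with $\|f'\|_\infty\le A$ and $1-H(T')\ge1/A$, for fixed $A$ and $T'>T$.*

(ii) *If $G\in\mathcal G_\omega$, then $\|\dot F_n-F\|_T=O\big(n^{-1/2}(\Phi(n)+\sqrt{\mathrm{LL}n})\big)$.*

(iii) *If $G\in\mathcal G_\omega$ and $\Phi(n)=o(\sqrt{\mathrm{LL}n})$, then the equality in (2) holds.*

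Our main result is the converse.

**Theorem 2.2.** *Let $T>0$, let $\omega$ be a modulus with $\Phi(n)\to\infty$, and let $(\tilde F_n)$ be any sequence of estimators.*

(i) *Let $\rho_n>0$ satisfy $\limsup\Phi(n)/\rho_n=\infty$. There is a $C^\infty$ df $F\in\mathcal F$, with $T<T_F$, such that with probability one some $G\in\mathcal G_\omega$, with $T<T_G$, satisfies*
$$\limsup_{n\to\infty}\frac{\sqrt n}{\rho_n}\,|\tilde F_n(T)-F(T)|=\infty .$$

(ii) *There is $c=c(T,\omega)>0$ such that, for every large $n$, one can find $F\in\mathcal F$ and a random $G\in\mathcal G_\omega$ with $\|f'\|_\infty\le1/c$, $1-H(11T/10)\ge c$ and*
$$\mathbb P\big(|\tilde F_n(T)-F(T)|\ge c\,\Phi(n)/\sqrt n\big)\ge1/3 .$$

Fix $T>0$. Say that $(\tilde F_n)$ has *simultaneous rate* $\rho_n/\sqrt n$ on $\mathcal G_\omega$ if the following holds for each $F\in\mathcal F$ with $T<T_F$: with probability one, $\|\tilde F_n-F\|_T=O(\rho_n/\sqrt n)$ for all $G\in\mathcal G_\omega$ with $T<T_G$. The two theorems give at once:

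**Corollary 2.3.** *Let $\rho_n\ge\sqrt{\mathrm{LL}n}$. Some estimator has simultaneous rate $\rho_n/\sqrt n$ on $\mathcal G_\omega$ if and only if $\Phi(n)=O(\rho_n)$. In that case $\dot F_n$ has this rate under (3).*

For example, let
$$\omega(t)=(\log 1/t)^{-3/2}(\log\log1/t)^{-b}\quad\text{for small }t .$$
Then $\Phi(n)\asymp(\mathrm{LL}n)^{1-b/2}$ for $b<2$. The CSP therefore holds simultaneously, with its exact constant, when $b>1$. Its rate survives when $b=1$. No estimator achieves that rate when $b<1$.

**Remarks.**

1. The exceptional $G$ depends on the sample, so there is no conflict with [12]. Nevertheless the ranks of the $C_i$ are independent of the lifetimes. Moreover, the joint empirical df of the $(X_i,C_i)$ is within $O(\sqrt{\mathrm{LL}n/n})$ of $F\otimes G$, for all $G$ at once.

2. Suppose that $C_i$ were recorded for the uncensored items too. The empirical df of the $X_i$ with $C_i>T$ is a ratio of counts in rectangles, and it has simultaneous rate $\sqrt{\mathrm{LL}n/n}$ on $[0,T]$. Thus Theorem 2.2 depends on the information lost through censoring, and does not follow from the discrepancy of lower layers.

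3. In [12] the normalization is $(2n/\mathrm{LL}n)^{1/2}$. With it the constant should read $2C_{F,G}$, as the uncensored case shows. The further bandwidth conditions (7) of [12] are not needed here.

4. We do not determine the constant in the critical case $\Phi(n)\asymp\sqrt{\mathrm{LL}n}$, nor the best $c$ in Theorem 2.2(ii).

Below, $c$ and $C$ denote positive constants, independent of $n$, which may change from line to line.

### Proof of the upper bound (Theorem 2.1)

Let $\alpha_n=\sqrt n(P_n-P)$ be the empirical process of the $(V_i,U_i)$. Call $A\subset(0,1)^2$ *monotone* if it is stable under decreasing $v$ and increasing $u$. Use the coordinates $s=(u+v)/2$, $z=(u-v)/2$. A monotone set then has a 1-Lipschitz boundary $\psi_A$ on $[0,1]$, vanishing at both ends: $A$ contains the points of the square with $z>\psi_A(s)$, and none with $z<\psi_A(s)$.

Let $\tau_j(A)\le1$ be the $L^2$ distance from $\psi_A'$ to the functions that are constant on dyadic intervals of length $2^{-j}$.

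**Lemma 2.4.** *There are finite families of sets $\mathcal A_m$, and maps $\pi_m$ from monotone sets to $\mathcal A_m$, with $P(A\triangle\pi_mA)\le C2^{-m}$ and the following property. Almost surely, for all large $n$, all monotone $A$ and all $0\le m\le J=\lfloor\frac12\log_2n\rfloor$,*
$$|\alpha_n(A)-\alpha_n(\pi_mA)|\le C\Big(1+\sum_{j=1}^Jj^{-1/4}\tau_j(A)^{1/2}+2^{-m/2}\sqrt{\mathrm{LL}n}\Big). \tag{4}$$

*Proof.* Write $\psi_A=\sum_{j\ge0}\psi_j$, where $\psi_j'$ is the component of $\psi_A'$ on the $2^j$ Haar functions of level $j$. Put $\beta_j=\|\psi_j'\|_2$. Then $\|\psi_j\|_2\le2^{-j}\beta_j$ and $\tau_j^2=\sum_{i\ge j}\beta_i^2$.

For $j\le m$, round $\beta_j$ up to $\bar\beta_j\in\{1,2^{-1},\dots,2^{-m}\}$. Approximate $\psi_j'$ within $4^{j-m}\bar\beta_j$ by a point of a fixed net of the ball of radius $\bar\beta_j$. Such a net needs at most $(3\cdot4^{m-j})^{2^j}$ points. Integrate, sum over $j\le m$, and let $\pi_mA$ be the part of the square above the resulting graph. There are at most $\exp(C2^m)$ such sets, and
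$$e_m:=P(A\triangle\pi_mA)\le C2^{-m}\Big(2^{-m}+\sum_j2^{-|m-j|}\beta_j\Big). \tag{5}$$

The boundaries $\psi_A$ also have a uniform $2^{-m}$-net of size $\exp(C2^m)$. Shifting its elements up and down gives brackets $A^-\subset A\subset A^+$ with $P(A^+\setminus A^-)\le C2^{-m}$. Let $\mathcal A_m$ consist of all these approximations and brackets, of orders up to $m$.

Apply Bernstein's maximal inequality on $2^r\le n<2^{r+1}$, with exponent $C(2^m+\log r)$. A union bound and the Borel–Cantelli lemma show that almost surely, for large $n$, all $m$ and all $A_1,A_2\in\mathcal A_m$,
$$|\alpha_n(A_1)-\alpha_n(A_2)|\le C\sqrt{P(A_1\triangle A_2)(2^m+\mathrm{LL}n)}+C\,\frac{2^m+\mathrm{LL}n}{\sqrt n}.$$
Sum this along $\pi_mA,\dots,\pi_JA,A^\pm$, with brackets of order $J$. Passing from $A^\pm$ to $A$ costs $C\sqrt n\,2^{-J}\le C$. By (5), $\sum_{i\le J}(2^ie_i)^{1/2}\le C(1+\sum_{j\le J}\beta_j^{1/2})$. Hence the left side of (4) is at most
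$$C\Big(1+\sum_{j\le J}\beta_j^{1/2}+2^{-m/2}\sqrt{\mathrm{LL}n}\Big).$$
Hölder's inequality gives $\sum_{2^k\le j<2^{k+1}}\beta_j^{1/2}\le2^{3k/4}\tau_{2^k}^{1/2}$. Since $\tau_j$ is nonincreasing, (4) follows. ∎

We also use the finite-dimensional law of the iterated logarithm [5]. Almost surely, for each $m$, the vector $(\alpha_n(A)/\sqrt{2\mathrm{LL}n})_{A\in\mathcal A_m}$ is bounded, with cluster set $\{(\int_A\zeta\,dP)_A:\zeta\in\mathbb B\}$. Here $\mathbb B$ is the unit ball of centred functions in $L^2(P)$. We work on the event where this and (4) hold. It does not depend on $F$, $G$, $T$ or $\omega$.

Fix $T'\in(T,T_H)$. Let $H^{un}(t)=\mathbb P(Z\le t,\delta=1)$, and let $H_n^{un}$, $H_n$ be the empirical versions of $H^{un}$, $H$. For $t\le T'$ they are linear combinations of $1$ and of the empirical measures of the monotone sets
$$\{v\le F(t),\ F^{-1}(v)\le G^{-1}(u)\},\qquad\{u>G(t)\},\qquad\{v\le F(t),\ u>G(t)\}.$$
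Call this family $\mathcal C$.

The boundary of the first set follows the curve $x\mapsto(F(x),G(x))$ up to $x=t$, and then consists of two segments. The other boundaries have at most four segments. So $\sup_{\mathcal C}\tau_j\to0$.

If $G\in\mathcal G_\omega$, the parameter $s=(F+G)/2$ is bi-Lipschitz on $[0,T']$, and the curve has slope $(g-f)/(g+f)$ in the coordinates $(s,z)$. Since $\omega(t)\ge t\omega(1)$ for $t\le1$, this slope has modulus $O(\omega)$. Therefore
$$\sup_{\mathcal C}\tau_j\le C\big(\omega(2^{-j})+2^{-j/2}\big). \tag{6}$$

Let $\Delta_n=\|H_n^{un}-H^{un}\|_{T'}+\|H_n-H\|_{T'}$, and suppose $\Delta_n\le(1-H(T'))/2$. Put $\Lambda_n=\int dH_n^{un}/(1-H_{n-})$ and $\Lambda=-\log(1-F)$. Integration by parts gives $\|\Lambda_n-\Lambda\|_{T'}\le C\Delta_n$, where $C$ depends only on a lower bound for $1-H(T')$. In Duhamel's formula [6],
$$\widehat F_n(t)-F(t)=\int_0^t(1-\widehat F_n(x-))\frac{1-F(t)}{1-F(x)}\,d(\Lambda_n-\Lambda)(x),$$
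the integrand is a product of two monotone functions bounded by one. So $\|\widehat F_n-F\|_{T'}\le C\Delta_n$. By Taylor's formula and (3),
$$\Big|\dot F_n(x)-F(x)-\int K(u)(\widehat F_n-F)(x-a_nu)\,du\Big|\le\|f'\|_\infty a_n^2. \tag{7}$$
Parts (i) and (ii) now follow from (4) with $m=0$, together with (6) and (7).

Under the assumption of (iii), (4) and (6) give
$$\limsup_n\ \sup_{A\in\mathcal C}\frac{|\alpha_n(A)-\alpha_n(\pi_mA)|}{\sqrt{2\mathrm{LL}n}}\le C2^{-m/2}.$$
Also $|\int_A\zeta\,dP-\int_{\pi_mA}\zeta\,dP|\le C2^{-m/2}$ on $\mathbb B$. Letting $m\to\infty$, we see that $\alpha_n/\sqrt{2\mathrm{LL}n}$ is relatively compact in $\ell^\infty(\mathcal C)$, with cluster set $\{A\mapsto\int_A\zeta\,dP:\zeta\in\mathbb B\}$.

The map $(H^{un},H)\mapsto F$ is Hadamard differentiable for the uniform norm on $[0,T']$ ([6]; [16], Section 3.9), with influence function
$$\ell_t=(1-F(t))\Big(\frac{\delta\,\mathbb 1_{\{Z\le t\}}}{1-H(Z)}-d(Z\wedge t)\Big),\qquad P\ell_t=0,\quad P\ell_t^2=(1-F(t))^2d(t).$$
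Hence $(n/2\mathrm{LL}n)^{1/2}(\widehat F_n-F)$ is relatively compact, and its limit points are the functions $t\mapsto P(\zeta\ell_t)$, $\zeta\in\mathbb B$. These are continuous and vanish for $t\le0$. By (7), smoothing leaves them unchanged on $(-\infty,T]$. Their largest norm is $C_{F,G}$, which proves (iii). ∎

### Proof of the lower bound (Theorem 2.2)

A change of time unit preserves the classes, so we take $T=3/4$. Fix a $C^\infty$ df $F_0$ with compactly supported density, $F_0(0)=0$ and $F_0(x)=x$ on $[1/4,7/8]$. Let $B$ be smooth, zero on $(-\infty,1/4]$ and constant on $[3/4,\infty)$, with $|B'|\le1/2$. Define two df by
$$1-F_B=(1-F_0)e^{-B},\qquad 1-G_B(x)=(1-x)e^{B(x)}\quad(0\le x\le1).$$
If $(X,Y)$ has law $F_B\otimes G_B$, the law of $X\wedge Y$ does not depend on $B$.

Fix an interval $I=(x_0,x_1)\subset[1/4,3/4]$, a number $\kappa\in(0,1/2]$, and a nonzero $C^\infty$ function $\chi$ with values in $[0,1]$ and compact support in $I$. Put
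$$B_\theta(x)=\theta\int_{-\infty}^x\chi(t)(1-t)^{-2}\,dt .$$
Call $h$ *admissible* if it is $C^\infty$ with compact support in $I$, and
$$\|h'\|_\infty\le\kappa,\qquad|h'(y)-h'(y')|\le\kappa\,\omega(|y-y'|).$$

For $\sigma=\pm1$, let $(X_i,Y_i)_{i\le n}$ be iid with law $F_{\sigma B_\theta}\otimes G_{\sigma B_\theta}$. An item with $X_i\wedge Y_i\in I$ has the *record* $(X_i\wedge x_1,Y_i\wedge x_1)$. If we censor at $C_i=Y_i+h(Y_i)$, the observations $(Z_i,\delta_i)$ of these items form a point process $\mathcal O$ on $I\times\{0,1\}$. It is determined by $h$ and the records.

**Proposition 2.5.** *For large $n$ there is $\theta\asymp\Phi(n)/\sqrt n$ with the following property. For each $\sigma$, an admissible $h$ can be chosen by a randomized rule from the unordered records, so that the two laws of $\mathcal O$ are at total variation distance at most $4|I|+o(1)$. The constants depend only on $I,\kappa,\chi,\omega$.*

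We need four facts. Distances are in total variation, and $\mathrm{Po}(\lambda)$ denotes the Poisson law or process with intensity $\lambda$.

(a) The binomial law $(n,q)$ is within $q$ of $\mathrm{Po}(nq)$. The processes $\mathrm{Po}(\lambda)$ and $\mathrm{Po}(\lambda')$ are within $\|\sqrt\lambda-\sqrt{\lambda'}\|_2$ of each other. Both bounds are classical.

(b) The likelihood ratios of $\mathrm{Po}(\lambda+u)$ and $\mathrm{Po}(\lambda+u')$ with respect to $\mathrm{Po}(\lambda)$ have inner product $\exp\int uu'/\lambda$. This is a direct computation.

(c) Let $q$ be a density and $\lambda\ge\mu q$ for a number $\mu>0$. Adding to $\mathrm{Po}(\lambda)$ an independent point with density $q$ gives a law within $1/\mu$ of $\mathrm{Po}(\lambda+q)$.

Indeed, after splitting off $\mathrm{Po}(\mu q)$, it suffices to compare $1+\mathrm{Po}(\mu)$ with $\mathrm{Po}(\mu+1)$. With $x=1/(\mu+1)$, their chi-square divergence is $(1-x+x^2)e^x-1\le e^{x^2}-1$.

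(d) For large $\mu$ and $d=\lfloor\sqrt\mu\rfloor$, there is a pair $(N,N')$ with $N'$ uniform on $\{0,d\}$ such that the laws of $N$ and $N+N'$ have average $\mathrm{Po}(\mu)$.

Indeed, the Poisson probabilities $p$ satisfy $\sum_kp(k)\wedge p(k+d)\ge1-d\max p\ge1/2$. Choose $q(k)\le p(k)\wedge p(k+d)$ with total mass $1/2$. Give mass $q(k)$ to $(k,d)$, and mass $p(k)-\frac12(q(k)+q(k-d))$ to $(k,0)$.

**Proof of Proposition 2.5.** Write $\Phi=\Phi(n)$, $\varepsilon=\Phi^{-5}$ and $M=\lceil1/\varepsilon\rceil$. Let $k_0$ be the least integer $k$ with $8^{-2^k}\le\varepsilon^6$, and put
$$\ell_*=8^{-2^{k_0}},\qquad w=(2M+1)\ell_*=O(\varepsilon^5).$$
Fix a compact interval $I'\subset I$ containing the support of $\chi$. Let $S=\{(x,y):y\in I',\ |x-y|\le w\}$. Our functions $h$ will be supported in $I'$, with $|h|\le w$.

*Step 1. Reduction to a Poisson input.* The *input* is the triple $(\Pi,R_1,R_0)$ defined as follows:

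- $\Pi$ is the set of sample points in $S$;
- $R_1$ consists of the $X_i\in I$ with $X_i\le Y_i$, for points outside $S$;
- $R_0$ consists of the $Y_i\in I$ with $Y_i<X_i$, for points outside $S$.

The function $h$ does not alter $\delta_i$ outside $S$. So $\mathcal O$ is a function of $h$ and the input.

On $I$, the subdensities of $X\wedge Y$ on $\{X\le Y\}$ and on $\{Y<X\}$ are $1-x+\sigma\theta\chi(x)$ and $1-x-\sigma\theta\chi(x)$. On $S$, the density of $(X,Y)$ is $1+O(\theta)$. Also $\mathbb P(X\wedge Y\in I)\le2|I|$.

Suppose $\theta=O(\Phi/\sqrt n)$, so that $n\theta^2w\to0$. By (a), the law of the input is within $2|I|+o(1)$ of
$$Q_\sigma=\mathrm{Po}(n\mathbb 1_S)\otimes\mathrm{Po}\big(n(\lambda_1+\sigma\theta\chi)\big)\otimes\mathrm{Po}\big(n(\lambda_0-\sigma\theta\chi)\big).$$
Here $\lambda_1$ and $\lambda_0$ equal $1-x$ minus the length of a slice of $S$, and do not depend on $\sigma$. For large $n$, $\lambda_0\pm\theta\chi$ and $\lambda_1\pm\theta\chi$ exceed $1/8$ on $I$.

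It now suffices to construct, on one space, an admissible $h$ and two inputs $W_-,W_+$ such that
$$W_-\text{ and }W_+\text{ give the same }\mathcal O\text{ with }h,\qquad d_{TV}(\operatorname{Law}W_\sigma,Q_\sigma)\to0. \tag{8}$$
The rule for $\sigma$ is then the conditional law of $h$ given $W_\sigma$, evaluated at the true input.

*Step 2. Scales.* Let $k_1$ be the largest $k$ with $8^{-2^{k+1}}\ge n^{-1/10}$. For $k_0\le k\le k_1$ put $\omega_k=\omega(8^{-2^{k+1}})$, and set $\omega_{k_1+1}=0$.

The terms of $\Phi$ are nonincreasing, $2^{k_1}\asymp\log n$ and $2^{k_0}=O(\log\Phi)$. Cauchy condensation therefore gives $\sum_{k_0}^{k_1}2^{3k/4}\omega_k^{1/2}\asymp\Phi$, because the omitted indices $k<k_0$ contribute $O((\log\Phi)^{3/4})$. Define
$$t_k=\sum_{l=k}^{k_1}2^{k-l}(\omega_l-\omega_{l+1}).$$
Then
$$t_k\le\omega_k\le\sum_{l\ge k}t_l\le2\omega_k,\qquad t_{k+1}\le2t_k,\qquad t_k\ge cn^{-1/10}/\log n. \tag{9}$$
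Using $\omega_k^{1/2}\le\sum_{l\ge k}t_l^{1/2}$ and summing a geometric series, we get $\sum2^{3k/4}t_k^{1/2}\asymp\Phi$.

Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $D\ge1$ bound $|\varphi'|$ and $|\varphi''|$, and put $\kappa'=\kappa/(100D)$. *Group* $k$ consists of the levels $j$ with $2^k\le j<2^{k+1}$. For such $j$ let
$$\ell_j=8^{-j},\quad s_j=\kappa'2^{-k/2}t_k,\quad\eta_j=s_j\ell_j,\quad\mu_j=n\eta_j\ell_j/2,\quad d_j=\lfloor\sqrt{\mu_j}\rfloor .$$
By (9), $\min_j\mu_j\to\infty$ and $\eta_{j+1}\le\eta_j/5$. Consequently
$$\sum_{i>j}\eta_i\le\eta_j/4,\qquad\sum_jd_j/\ell_j\asymp\sqrt n\sum_js_j^{1/2}\asymp\sqrt n\,\Phi. \tag{10}$$

*Step 3. The function $h$.* Divide $I'$ into equal *blocks* of length between $\varepsilon$ and $2\varepsilon$. Different blocks are treated independently. The *core* of a block is the set of its points at distance at least $\varepsilon^2$ from its ends. Above each block, $S$ contains the $M$ disjoint *lanes*
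$$|x-y-2i\ell_*|<\ell_*,\qquad1\le i\le M.$$

Consider the block with left end $y_0$. With probability $1-\chi(y_0)$, put $h=0$ on it. Otherwise choose a lane $\iota$ uniformly, and shift the grid $\ell_*\mathbb Z$ by an independent uniform variable on $[0,\ell_*)$. The grid intervals contained in the core are the *cells* of level $2^{k_0}$. Each cell is divided into eight cells of the next level, down to level $2^{k_1+1}-1$.

We define functions $h_j$ successively. A cell of level $j$, in group $k$, is *active* if $|\sum_{2^k\le i<j}h_i'|\le3D\kappa't_k$ throughout the cell. On an active cell with left end $y_1$, draw a fresh fair sign $\xi$ and put
$$h_j(y)=\xi\,\eta_j\,\varphi\big((y-y_1)/\ell_j\big).$$
Elsewhere put $h_j=0$.

At a fixed point, $\sum_{2^k\le i<j}h_i'$ is a martingale in $j$, with second moment at most $2^kD^2s_j^2=(D\kappa't_k)^2$. Its oscillation on a cell of level $j$ is at most $D\kappa't_k$. By Chebyshev's inequality,
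$$\text{each cell is active with probability at least }3/4. \tag{11}$$

On the block, let $h=2\iota\ell_*p+\sum_jh_j$. Here $p$ is a smooth cutoff with values in $[0,1]$, equal to one on the core and zero near the ends, with $|p''|\le C\varepsilon^{-4}$. Then $|h|\le w$.

We check that $h$ is admissible for large $n$. The cutoff terms have first and second derivatives $O(\varepsilon)$, so they contribute $o(1)\,\omega$ to the modulus of $h'$.

By the activity rule, all partial sums $\sum_{2^k\le i\le j}h_i'$ within group $k$ are bounded by $4D\kappa't_k$. By (9), all partial sums of $\sum h_j'$ are bounded by $8D\kappa'\le\kappa/2$.

Now let $t=|y-y'|$. If the first level with $\ell_j\le t$ belongs to group $k$, then these fine levels contribute to $|h'(y)-h'(y')|$ at most $32D\kappa'\omega_k\le32D\kappa'\omega(t)$. Next take any group $k$, and let $j$ be its last level with $\ell_j>t$. Its levels up to $j$ contribute at most
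$$2Ds_j\frac t{\ell_j}\le2D\kappa'2^{-k/2}\,\omega(\ell_j)\frac t{\ell_j}\le2D\kappa'2^{-k/2}\omega(t),$$
by concavity. Summing over $k$, the $h_j$ contribute at most $40D\kappa'\omega(t)\le\kappa\omega(t)/2$ in all. So $h$ is admissible.

*Step 4. Two Poisson configurations.* To an active cell of level $j$ attach the region
$$A=\Big\{(x,y):\ y\text{ in the middle half of the cell},\ \Big|x-y-2\iota\ell_*-\sum_{i<j}h_i(y)\Big|<\eta_j/2\Big\}.$$
It lies in lane $\iota$, has area $\mu_j/n$, and is determined before the sign $\xi$ of the cell is drawn.

On the middle half of the cell, $h_j=\xi\eta_j$. By (10), the final curve and all later regions stay there within $\eta_j/4$ of $x=y+2\iota\ell_*+\sum_{i\le j}h_i(y)$. Hence the regions are disjoint. Moreover, every point of $A$ is uncensored if $\xi=1$ and censored if $\xi=-1$.

For each region, draw an independent pair $(N,N')$ as in (d), with $\mu=\mu_j$. Place $N+N'$ independent uniform points in $A$. The first $N$ go to a configuration $\Pi_0$. The other $N'$ go to $E_1$ if $\xi=1$, and to $E_0$ if $\xi=-1$. Finally, complete $\Pi_0$ by a fresh Poisson process of intensity $n$ on the rest of $S$. Put
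$$\Pi_-=\Pi_0+E_1,\qquad\Pi_+=\Pi_0+E_0 .$$

*Each of $\Pi_-$ and $\Pi_+$ has law $\mathrm{Po}(n\mathbb 1_S)$, even given the choices of lanes and shifts.* To see this, treat the regions level by level. By (d), given the past, the restriction of $\Pi_\sigma$ to the next region is Poisson with intensity $n$. Let $A_{(m)}$ be the union of the first $m$ regions, and let $\phi\ge0$. Then
$$\exp\Big(-\int_{A_{(m)}}\phi\,d\Pi_\sigma+n\int_{A_{(m)}}(1-e^{-\phi})\Big)$$
is a martingale in $m$, including the final completion step. This identifies the Laplace functional.

Let $\nu$ be the expected number of points of $E_1$ produced by one coarsest cell and its descendants. The value for $E_0$ is the same. Define $\theta$ by $2n\theta=\nu/\ell_*$. By (10) and (11), $\theta\asymp\Phi/\sqrt n$.

Let $\bar E_1$ be the set of $x$-coordinates of $E_1$, and $\bar E_0$ the set of $y$-coordinates of $E_0$. Take $R_1'\sim\mathrm{Po}(n(\lambda_1-\theta\chi))$ and $R_0'\sim\mathrm{Po}(n(\lambda_0-\theta\chi))$, independent of each other and of everything else. Set
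$$W_-=(\Pi_-,\ R_1',\ R_0'+\bar E_0),\qquad W_+=(\Pi_+,\ R_1'+\bar E_1,\ R_0').$$
The points of $E_1$ are uncensored and those of $E_0$ are censored. So these two inputs give exactly the same $\mathcal O$.

*Step 5. The added points cannot be detected.* It remains to show that, given $\Pi_+$, the law of $R_1'+\bar E_1$ is close to $\mathrm{Po}(\lambda)$, where $\lambda=n(\lambda_1+\theta\chi)$. The argument for $W_-$ is the same, with $y$-coordinates.

Condition on the whole construction of Steps 3 and 4, except for the positions of the points of $E_1$. This fixes $\Pi_+$. The points of $\bar E_1$ are then independent. Let $b$ be the sum of their densities.

The map $y\mapsto y+\sum_{i<j}h_i(y)$ has derivative at least $1/2$. So, for fixed $x$, the level-$j$ regions of a block meet the line through $x$ in total length at most $2\eta_j$. A point of level $j$ therefore has density at most $4/\ell_j$, and
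$$0\le b\le\sum_j4d_j/\ell_j\le C\sqrt n\,\Phi. \tag{12}$$
Since $w<\varepsilon^2$, the contribution of each block to $b$ is supported in that block.

Apply (c) to the points one at a time. A point of level $j$ costs at most $32/(n\ell_j)$. A cell contains at most $\ell_j\sqrt n$ of them, and there are at most $2n^{1/10}$ cells. So, at total cost $O(n^{-2/5})$, we may replace $R_1'+\bar E_1$ by a Poisson process with the random intensity $\lambda+u$, where
$$u=b-2n\theta\chi .$$

Now condition only on $\Pi_+$, and use the second moment method for mixtures [8]. Let $u'$ be a conditionally independent copy of $u$, and let $\mathcal X$ be the chi-square divergence of the conditional mixture from $\mathrm{Po}(\lambda)$. By (b),
$$1+\mathcal X=\mathbb E\Big[\exp\int uu'/\lambda\ \Big|\ \Pi_+\Big].$$
The contributions of the blocks to this integral are conditionally independent. By (12), each is $O(\Phi^2\varepsilon)$. There are $O(1/\varepsilon)$ blocks, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
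$$1+\mathcal X\le\exp\Big(\frac8n\int\mathbb E[u\mid\Pi_+]^2+C\Phi^4\varepsilon\Big). \tag{13}$$

We bound the mean and the variance of $\mathbb E[u(x)\mid\Pi_+]$, for $x$ in the block starting at $y_0$.

Suppose that $x$ is at distance at least $2\varepsilon^2$ from the ends of the block. Since $w+\ell_*<\varepsilon^2$, every grid interval that could contribute to $b(x)$ is a cell. The coarsest cells carry translated copies of one construction, so averaging over the shift gives
$$\mathbb Eb(x)=\chi(y_0)\nu/\ell_*=2n\theta\chi(y_0).$$
Thus $|\mathbb Eu(x)|\le C\sqrt n\,\Phi\varepsilon$. The remaining $x$ have total length $O(\varepsilon)$ over all blocks, and (12) applies to them. So $\int(\mathbb Eu)^2\le Cn\Phi^2\varepsilon$.

By Step 4, the choice of lane, including the choice of no lane, is independent of $\Pi_+$. Given that lane $i$ is chosen, $b(x)$ and the part of $\Pi_+$ in this lane are jointly independent of the rest of $\Pi_+$. Therefore
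$$\mathbb E[b(x)\mid\Pi_+]=\frac{\chi(y_0)}M\sum_{i=1}^Mb_i(x),$$
where $b_i(x)\in[0,C\sqrt n\,\Phi]$ depends only on the part of $\Pi_+$ in lane $i$. These terms are independent, so the variance is at most $Cn\Phi^2/M$.

The exponent in (13) is nonnegative, and we have shown that its expectation is $O(\Phi^4\varepsilon)=O(1/\Phi)$. So $\mathcal X\to0$ in probability. This proves (8) and the proposition. ∎

**End of the proof of Theorem 2.2.** For (ii), take $|I|=1/20$, $\kappa=1/2$, $F=F_{\sigma B_\theta}$ and $G=G_{\sigma B_\theta}\circ(\mathrm{id}+h)^{-1}$. Then $G\in\mathcal G_\omega$, and $C_i=Y_i+h(Y_i)$ in (1), with $Y_i=G_{\sigma B_\theta}^{-1}(U_i)$. The bounds on $f'$ and $1-H(11T/10)$ hold because $\theta\to0$.

The set of items with $X_i\wedge Y_i\notin I$, and their observations, have a law free of $\sigma$. Given these, the other observations are exchangeable, with a law depending only on their number and on $\sigma$. So the two laws of the whole sample are at the same distance as the two laws of $\mathcal O$, which is at most $1/3$ for large $n$. The two values of $F(T)$ differ by at least $c\theta$. Le Cam's two-point inequality gives (ii).

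For (i), we use a sequence of tests on independent random signs, as in the time-uniform bounds of Duchi and Haque [3]. Take disjoint open intervals $I_r\subset[1/4,3/4]$, $r\ge1$, with functions $\chi_r$ and $\kappa_r=2^{-r-1}$. Apply Proposition 2.5 to $I_r$ with a sample size $n_r$. Let $B_r$ be the resulting function $B_\theta$, and put $\vartheta_r=B_r(T)$.

Since $\Phi(n)/\sqrt n\to0$ and $\limsup\Phi(n)/\rho_n=\infty$, we can choose $n_r$ increasing so fast that the distance in the proposition is at most $\varepsilon_r=4|I_r|+1/r$, and
$$\|B_r\|_{C^r}\le2^{-r-1},\qquad\vartheta_{r+1}\le\vartheta_r/4,\qquad\sqrt{n_r}\,\vartheta_r\ge r\rho_{n_r}. \tag{14}$$
Note that $\varepsilon_r\to0$.

Let $(\sigma_r)$ be independent fair signs, independent of the $(V_i,U_i)$. Put
$$B=\sum_r\sigma_rB_r,\qquad F=F_B,\qquad Y_i=G_B^{-1}(U_i).$$
By (14), $F$ is $C^\infty$ and belongs to $\mathcal F$. For $x,y$ in the closure of $I_r$,
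$$\mathbb P(X>x,\ Y>y\mid\sigma)=(1-x)(1-y)\exp\{\sigma_r(B_r(y)-B_r(x))\}.$$
So the records in $I_r$ have the law required by the proposition, and this law involves only $\sigma_r$.

Choose $h^{(r)}$ by the rule for $\sigma_r$, from the records in $I_r$ of the first $n_r$ items, with independent randomizations. Put
$$\gamma=\mathrm{id}+\sum_rh^{(r)},\qquad G=G_B\circ\gamma^{-1}.$$
The derivative $\gamma'$ is continuous, lies in $[1/2,3/2]$ and has modulus $\omega$. So $G\in\mathcal G_\omega$, $T_G=1$ and $C_i=\gamma(Y_i)$.

Label item $i$ by $r$ if $X_i\wedge Y_i\in I_r$, and by $0$ if there is no such $r$. The labels are independent of $\sigma$. The map $\gamma$ preserves each $I_r$ and fixes all other points. Hence the observations with label $r\ge1$ are functions of $h^{(r)}$ and the records in $I_r$. Those with label $0$ equal $(X_i\wedge Y_i,\mathbb 1_{\{X_i\le Y_i\}})$, and their law is free of $\sigma$.

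Given the labels, these groups, each taken with its own sign, are independent. Arguing as in (ii), the laws of
$$\big(\sigma_1,\dots,\sigma_{r-1},(Z_i,\delta_i)_{i\le n_r}\big)\quad\text{given }\sigma_r=1\text{ and given }\sigma_r=-1 \tag{15}$$
are at distance at most $\varepsilon_r$.

Put $\hat\sigma_r=1$ if
$$\tilde F_{n_r}(T)>1-\tfrac14\exp\Big(-\sum_{l<r}\sigma_l\vartheta_l\Big),$$
and $\hat\sigma_r=-1$ otherwise. We have $F(T)=1-\frac14\exp(-\sum_l\sigma_l\vartheta_l)$, and (14) gives $\sigma_r\sum_{l\ge r}\sigma_l\vartheta_l\ge2\vartheta_r/3$. Therefore
$$\hat\sigma_r\ne\sigma_r\quad\Longrightarrow\quad|\tilde F_{n_r}(T)-F(T)|\ge c\,\vartheta_r\ge c\,r\rho_{n_r}/\sqrt{n_r}, \tag{16}$$
with $c$ independent of $r$.

Fix $r_0$, and let $q_r=\mathbb P(\hat\sigma_l=\sigma_l\text{ for }r_0\le l\le r)$. The event defining $q_{r-1}$ and the sign $\hat\sigma_r$ are both functions of the variables in (15). So $q_r\le q_{r-1}/2+\varepsilon_r$, and hence $q_r\to0$. Since $r_0$ is arbitrary, the inequality in (16) holds infinitely often with probability one.

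By Fubini's theorem we can fix the signs and the randomizations so that this remains true for almost all $(V_i,U_i)_{i\ge1}$. Then $F$ is deterministic, $G$ is a function of the sample, and (i) follows. ∎
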